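# BACKTRACKING AND PATH LENGTH OF EXTRAGRADIENT-LIKE METHODS FOR FINITE-DIMENSIONAL PSEUDO-MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Peyvand's extragradient-like methods backtrack on the first step size and take the largest second step size that passes a local test. We determine how often they backtrack on solvable, locally Lipschitz, pseudo-monotone problems in $\mathbb R^d$. If the operator does not vanish at the limit of the iterates, there are $o(\sqrt N)$ backtracks in $N$ iterations. This order cannot be improved, even for monotone Lipschitz operators on $\mathbb R^4$. If the operator is also angle-bounded, there are finitely many backtracks and the step sizes converge, although they may decrease strictly forever. The main tool is a path length bound that needs no potential function: on a solvable, continuous, angle-bounded problem in $\mathbb R^d$, every extragradient sequence that passes the test has finite length. If the operator vanishes at the limit, the number of backtracks can grow linearly.

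*Key words and phrases:* Variational inequality; Extragradient method; Line search; Angle-bounded operator; Path length.

2010 *Mathematics Subject Classification.* 90C33, 47J20, 47H05, 65K15, 28A75.

## 1. INTRODUCTION

Let $\mathcal C\subset\mathbb R^d$ be nonempty, closed and convex, and let $\mathcal F:\mathbb R^d\to\mathbb R^d$. We consider the variational inequality problem
$$\text{find } x^*\in\mathcal C\text{ such that }\langle\mathcal F(x^*),y-x^*\rangle\ge0\quad\forall y\in\mathcal C,\tag{1.1}$$
whose solution set is denoted by $\mathcal S$. Extragradient methods compute
$$y_n=\mathcal P_{\mathcal C}(x_n-\lambda_n\mathcal F(x_n)),\qquad x_{n+1}=\mathcal P_{\mathcal C}(x_n-\alpha_{n+1}\mathcal F(y_n)),$$
where $\mathcal P_{\mathcal C}$ is the metric projection. The two step sizes are equal in Korpelevich's method [11] and in Khobotov's line search [10].

Peyvand [15] separated them. He obtains $\lambda_n$ by backtracking from $\alpha_n$, and takes for $\alpha_{n+1}$ the largest number, up to a cap, such that
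$$\|\alpha_{n+1}\mathcal F(y_n)-\lambda_n\mathcal F(x_n)\|\le\sigma\|x_n-y_n\|.\tag{1.2}$$
One of the features announced in [15] is that the step sizes eventually increase. This is illustrated there by a plot, but not proved.

Some adaptive rules limit the growth of the step size by a prescribed summable sequence, so that the step sizes converge by design [5, 12]. Rule (1.2) has no such safeguard, and each backtrack costs a projection and an evaluation of $\mathcal F$. We therefore ask: *how often does this line search backtrack, and do its step sizes settle?*

Let $B_N$ count the backtracks in the first $N$ iterations. Suppose that $\mathcal F$ is locally Lipschitz and pseudo-monotone, that $\mathcal S\ne\emptyset$, and that the method does not stop. The iterates then converge to some $x^*\in\mathcal S$, and our results are as follows.

1. If $\mathcal F(x^*)\ne0$, the step size can grow only in proportion to the distance travelled. Consequently $B_N=o(\sqrt N)$ (Theorem 3.3).
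2. This order is exact. For every sequence $\xi_N\to0$ there is a monotone Lipschitz problem in $\mathbb R^4$ with $\mathcal F(x^*)\neq0$ and $B_N\ge\xi_N\sqrt N$ for infinitely many $N$ (Theorem 4.1).
3. If $\mathcal F$ is angle-bounded, the iterates have finite length, for any step sizes satisfying (1.2). For a general pseudo-monotone operator, infinite length forces almost closed loops (Theorem 3.6).
4. If $\mathcal F$ is angle-bounded and $\mathcal F(x^*)\ne0$, then $B_N$ is bounded and the step sizes converge (Corollary 3.7). They can be strictly decreasing, even for a convex quadratic program (Example 4.2). If $\mathcal F(x^*)=0$, then $B_N$ can grow linearly (Example 4.1).

To our knowledge, earlier length bounds without an error bound or a Łojasiewicz-type inequality concern problems with a convex or quasiconvex potential. They rest on the finite length of bounded self-contracted curves [6, 13, 17]. They cover gradient and proximal gradient methods with steps at most the inverse Lipschitz constant or chosen by backtracking [2, 8]. A relaxation of self-contractedness was treated in [7], for a parameter below $1/d$ or in the plane.

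An angle-bounded operator need not have a potential, and its iterates may spiral. We replace self-contractedness by the weaker requirement that each block of iterates never moves away from some nearby point. Lemma 3.5 shows that this still bounds the length.

Section 2 collects definitions and auxiliary facts. Section 3 recalls the methods and proves the upper bounds. Section 4 contains the lower bounds and examples, and Section 5 concludes.

## 2. PRELIMINARIES

We use two standard results. The second is due to Hartman and Stampacchia [9].

**Lemma 2.1.** *Let $X\subset\mathbb R^d$ be closed and convex, $x\in\mathbb R^d$ and $p\in X$. Then*

(i) $\langle x-\mathcal P_X(x),p-\mathcal P_X(x)\rangle\le0$;

(ii) $\|\mathcal P_X(x)-p\|^2\le\|x-p\|^2-\|x-\mathcal P_X(x)\|^2$.

**Lemma 2.2.** *If $K\subset\mathbb R^d$ is nonempty, compact and convex and $\mathcal F$ is continuous, there is $u\in K$ with $\langle\mathcal F(u),y-u\rangle\ge0$ for all $y\in K$.*

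**Definition 2.1.** The operator $\mathcal F$ is called

a) *pseudo-monotone* on $\mathcal C$ if, for $x,y\in\mathcal C$, $\langle\mathcal F(x),y-x\rangle\ge0$ implies $\langle\mathcal F(y),y-x\rangle\ge0$;

b) *monotone* on $\mathcal C$ if $\langle\mathcal F(x)-\mathcal F(y),x-y\rangle\ge0$ for $x,y\in\mathcal C$;

c) *angle-bounded* on $\mathcal C$ with constant $\kappa\ge1$ (see [3]) if
$$\langle\mathcal F(x)-\mathcal F(y),y-z\rangle\le\kappa\langle\mathcal F(x)-\mathcal F(z),x-z\rangle\qquad\forall x,y,z\in\mathcal C.\tag{2.1}$$

**Remark 2.1.** Taking $z=x$ shows that c) implies b), and b) implies a). For $\kappa=1$, condition (2.1) is 3-cyclic monotonicity, so it holds for gradients of convex functions. It also holds for $\mu$-strongly monotone, $L$-Lipschitz operators, because its left side is then at most
$$L\|x-z\|\|y-z\|-\mu\|y-z\|^2\le L^2\|x-z\|^2/(4\mu).$$
The class is closed under sums and under $\mathcal F\mapsto M^{T}\mathcal F(M\,\cdot)$ for any matrix $M$. It thus contains many operators that are neither gradients nor strongly monotone.

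**Definition 2.2.** Let $\Lambda\ge1$. A sequence $\{x_n\}$ is *$\Lambda$-anchored* if for all $a<b$ there is a point $u$, called an *anchor* of $[a,b]$, such that
$$\|x_{n+1}-u\|\le\|x_n-u\|\quad(a\le n<b),\qquad\|x_a-u\|\le\Lambda\|x_a-x_b\|.$$

Self-contracted sequences are those for which $u=x_b$ always works. For an integer interval $I$, let $D(I)$ be the diameter of $\{x_n:n\in I\}$. Every $\Lambda$-anchored sequence satisfies
$$D([a,b])\le2\Lambda\|x_a-x_b\|.\tag{2.2}$$

The next lemma is the elliptical potential argument from linear bandits [1], in the form used to bound the eluder dimension [16].

**Lemma 2.3.** *Let $c,\gamma>0$, let $\tau_1,\dots,\tau_k\in\mathbb R^d$ be unit vectors, and let $\|\zeta_1\|,\dots,\|\zeta_k\|\le R$. Suppose that $\langle\tau_j,\zeta_j\rangle\ge c$ and $\sum_{i<j}|\langle\tau_j,\zeta_i\rangle|\le\gamma$ for every $j$. Then*
$$\Big(1+\frac{c^2}{2\gamma^2}\Big)^k\le\Big(1+\frac{kR^2}{d\gamma^2}\Big)^d.$$

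*Proof.* Put $V_j=\gamma^2I+\sum_{i\le j}\zeta_i\zeta_i^T$. Since $\langle V_{j-1}\tau_j,\tau_j\rangle\le2\gamma^2$, the Cauchy–Schwarz inequality gives $\langle V_{j-1}^{-1}\zeta_j,\zeta_j\rangle\ge c^2/(2\gamma^2)$. Now use
$$\det V_j=\big(1+\langle V_{j-1}^{-1}\zeta_j,\zeta_j\rangle\big)\det V_{j-1},\qquad\det V_k\le(\operatorname{tr}V_k/d)^d.\qquad∎$$

## 3. THE METHODS AND THEIR STEP SIZE ANALYSIS

Our standing assumptions are the following.

**A1:** $\mathcal F$ is locally Lipschitz on $\mathbb R^d$ and pseudo-monotone on $\mathcal C$.

**A2:** $\mathcal S\ne\emptyset$.

---

**Algorithm 1** ([15])

**Initialization:** Fix $\sigma,\theta\in(0,1)$, $0<\alpha_0\le\alpha_{\max}<\infty$ and $x_0\in\mathcal C$.

**Step 1.** For $j=0,1,\dots$ put $\lambda=\theta^j\alpha_n$ and $y=\mathcal P_{\mathcal C}(x_n-\lambda\mathcal F(x_n))$, until some $\alpha$ satisfies
$$0<\alpha\le\min\{(1+\theta^{-j})\alpha_n,\alpha_{\max}\},\qquad\|\alpha\mathcal F(y)-\lambda\mathcal F(x_n)\|\le\sigma\|x_n-y\|.$$
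Denote the accepted values by $j_n,\lambda_n,y_n$, and let $\alpha_{n+1}$ be the largest such $\alpha$. Stop if $y_n=x_n$.

**Step 2.** Put $x_{n+1}=\mathcal P_{\mathcal C}(x_n-\alpha_{n+1}\mathcal F(y_n))$.

**Algorithm 2** ([15]) is the same, except that Step 2 projects onto
$$\mathcal T_n=\{p:\langle x_n-\lambda_n\mathcal F(x_n)-y_n,\,p-y_n\rangle\le0\}.$$

---

**Remark 3.1.** The conditions $\alpha>0$ and $\alpha_0\le\alpha_{\max}$ are made explicit here. The cap in Step 1 is at least $\min\{2\lambda,\alpha_{\max}\}\ge\lambda$. We consider only runs that do not stop, and write
$$e_n=\|x_n-y_n\|,\qquad B_N=j_0+\dots+j_{N-1}.$$
Telescoping $\alpha_{n+1}/\alpha_n=\theta^{j_n}\alpha_{n+1}/\lambda_n$, as is usual in counting line search calls [14], gives
$$B_N\log\frac1\theta=\log\frac{\alpha_0}{\alpha_N}+\sum_{n<N}\log\frac{\alpha_{n+1}}{\lambda_n}.\tag{3.1}$$

We call a sequence *admissible* if it is generated by the projections of either algorithm with arbitrary positive $\lambda_n,\alpha_{n+1}$ satisfying (1.2). This includes the methods of [4, 10, 11] with their usual step sizes.

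The first two lemmas follow the arguments of [15]. We give them in the form needed below.

**Lemma 3.1.** *For an admissible sequence and every $p\in\mathcal C$,*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\sigma^2)e_n^2-2\alpha_{n+1}\langle\mathcal F(y_n),y_n-p\rangle.\tag{3.2}$$
*Moreover,*
$$(1-\sigma)e_n\le\|x_{n+1}-x_n\|\le(1+\sigma)e_n.\tag{3.3}$$

*Proof.* By Lemma 2.1(i), $\mathcal C\subset\mathcal T_n$, so $x_{n+1}\in\mathcal T_n$ for both algorithms. Lemma 2.1(ii) gives, after expansion,
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-e_n^2-\|x_{n+1}-y_n\|^2-2\alpha_{n+1}\langle\mathcal F(y_n),y_n-p\rangle\\&+2\langle x_n-\alpha_{n+1}\mathcal F(y_n)-y_n,\,x_{n+1}-y_n\rangle.\end{aligned}$$
By $x_{n+1}\in\mathcal T_n$ and (1.2), the last term is at most
$$2\sigma e_n\|x_{n+1}-y_n\|\le\sigma^2e_n^2+\|x_{n+1}-y_n\|^2.$$
This proves (3.2). The choice $p=y_n$ gives $\|x_{n+1}-y_n\|\le\sigma e_n$, and (3.3) follows. ∎

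**Lemma 3.2.** *Under A1 and A2, both algorithms are well defined, $B_N=O(N)$, $\sum e_n^2<\infty$, and $\{x_n\}$ converges to some $x^*\in\mathcal S$. There is $L>0$ such that $\|\mathcal F(x_n)-\mathcal F(y_n)\|\le Le_n$ and*
$$\lambda_n\ge\min\{\alpha_n,\theta\sigma/L\},\qquad\alpha_{n+1}\ge\lambda_n\ \text{ whenever }\lambda_n\le\sigma/L.\tag{3.4}$$

*Proof.* For $p\in\mathcal S$, pseudo-monotonicity gives $\langle\mathcal F(y_n),y_n-p\rangle\ge0$. By (3.2), $\|x_n-p\|$ is nonincreasing and $\sum e_n^2<\infty$. Thus all iterates and trial points lie in a compact set determined by $x_0,p,\alpha_{\max}$. Let $L>0$ be a Lipschitz constant of $\mathcal F$ on it.

A trial value $\lambda\le\sigma/L$ is accepted, since $\alpha=\lambda$ passes the test. Hence the search terminates, (3.4) holds, and $\{j_n\}$ is bounded.

If $\lambda_n\to0$, then (3.4) gives $\lambda_n=\alpha_n\le\alpha_{n+1}$ for all large $n$, which is impossible. So along a subsequence $\lambda_n\to\lambda>0$ and $x_n\to x^*$. As $e_n\to0$, we get $x^*=\mathcal P_{\mathcal C}(x^*-\lambda\mathcal F(x^*))$, that is, $x^*\in\mathcal S$. Since $\|x_n-x^*\|$ is nonincreasing, the whole sequence converges. ∎

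We can now relate the step sizes to the distance travelled.

**Theorem 3.3.** *Assume A1 and A2, and let a run of Algorithm 1 or 2 converge to $x^*$ with $\mathcal F(x^*)\neq0$.*

(i) *We have $\inf\alpha_n>0$, and there are constants $K,K'$ such that*
$$|\alpha_{n+1}-\lambda_n|\le Ke_n,\qquad B_N\le K'\Big(1+\sum_{n<N}e_n\Big)=o(\sqrt N).$$

(ii) *If $\sum e_n<\infty$, then $\{B_N\}$ is bounded and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.*

(iii) *If $\alpha_n\to\alpha_\infty$, then $\{B_N\}$ is bounded. If also $\alpha_\infty<\alpha_{\max}$ and $\alpha_\infty L_*<\sigma$, where $L_*$ is a Lipschitz constant of $\mathcal F$ near $x^*$, then $\{\alpha_n\}$ is eventually strictly increasing and $\sum e_n<\infty$.*

*Proof.* (i) For every $\alpha$,
$$\alpha\mathcal F(y_n)-\lambda_n\mathcal F(x_n)=(\alpha-\lambda_n)\mathcal F(y_n)+\lambda_n(\mathcal F(y_n)-\mathcal F(x_n)).\tag{3.5}$$
Thus (1.2) yields $|\alpha_{n+1}-\lambda_n|\,\|\mathcal F(y_n)\|\le(\sigma+\alpha_{\max}L)e_n$. Since $\mathcal F(y_n)\to\mathcal F(x^*)\neq0$ and every $e_n$ is positive, a constant $K$ exists.

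For large $n$ we have $Ke_n\le(1-\theta)\sigma/L$. Treating the cases $\lambda_n\le\sigma/L$ and $\lambda_n>\sigma/L$ separately, we obtain from (3.4) that $\alpha_{n+1}\ge\min\{\alpha_n,\theta\sigma/L\}$. Hence both $\alpha_n$ and $\lambda_n$ are bounded below by some $\underline\lambda>0$.

Now $\log(\alpha_{n+1}/\lambda_n)\le Ke_n/\underline\lambda$, and (3.1) gives the bound on $B_N$. Finally, for every $m$,
$$\sum_{n<N}e_n\le\sum_{n<m}e_n+\sqrt N\Big(\sum_{n\ge m}e_n^2\Big)^{1/2},$$
so the sum is $o(\sqrt N)$.

(ii) By (i), $\{B_N\}$ is bounded. So $\lambda_n=\alpha_n$ for large $n$, and then $|\alpha_{n+1}-\alpha_n|\le Ke_n$.

(iii) By (i), $\lambda_n\to\alpha_\infty>0$. Thus $\theta^{j_n}\to1$, and $j_n=0$ for large $n$. Under the additional hypotheses, choose $t>0$ with $t\|\mathcal F(x^*)\|<\sigma-\alpha_\infty L_*$. For large $n$, the number $\alpha_n+te_n$ is below the cap, and it passes the test by (3.5). Hence $\alpha_{n+1}\ge\alpha_n+te_n$, which gives both conclusions. ∎

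It remains to decide when the length is finite. The next lemma supplies the anchors.

**Lemma 3.4.** *Let $\mathcal F$ be continuous and pseudo-monotone on $\mathcal C$, and let $\{x_n\}$ be admissible.*

(i) *If $\mathcal F$ is angle-bounded on $\mathcal C$ with constant $\kappa$, then $\{x_n\}$ is $34A$-anchored, where $A=\kappa+(1-\sigma^2)^{-1}$.*

(ii) *If $T\ge1$ and $\|x_n-x_a\|\le T\|x_b-x_a\|$ whenever $a\le n\le b$, then $\{x_n\}$ is $3T/(1-\sigma)$-anchored.*

*Proof.* Fix $a<b$. Let $u$ be given by Lemma 2.2 for $K=\operatorname{conv}\{y_a,\dots,y_{b-1}\}\subset\mathcal C$. By pseudo-monotonicity,
$$\psi_n:=\langle\mathcal F(y_n),y_n-u\rangle\ge0\qquad(a\le n<b).$$
Put $\rho=\|x_a-u\|$ and $c=\|x_a-x_b\|$. By (3.2), $\|x_n-u\|$ is nonincreasing on $[a,b]$, and
$$(1-\sigma^2)\sum_{n=a}^{b-1}e_n^2+2\sum_{n=a}^{b-1}\alpha_{n+1}\psi_n\le\Delta:=\|x_a-u\|^2-\|x_b-u\|^2\le2\rho c.\tag{3.6}$$
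We must bound $\rho$ by a multiple of $c$.

(i) Let $m$ minimize $\psi_n$ over $a\le n<b$. Apply (2.1) to $(x,y,z)=(u,y_n,y_m)$. This gives
$$\langle\mathcal F(y_n),y_m-y_n\rangle\le\kappa\psi_m-(\kappa-1)\langle\mathcal F(u),y_m-u\rangle-\langle\mathcal F(u),y_n-u\rangle\le\kappa\psi_n.$$
Summing (3.2) with $p=y_m$ and using (3.6), we find
$$\|x_k-y_m\|^2\le\|x_i-y_m\|^2+\kappa\Delta\qquad(a\le i\le k\le b).\tag{3.7}$$

Put $h=\sqrt{A\Delta}$. By (3.6), $e_n^2\le\Delta/(1-\sigma^2)\le h^2$. Taking $i=m$ and $k=b$ in (3.7) gives $\|x_b-y_m\|\le h$, so $\|x_a-y_m\|\le c+h$. Taking $i=a$ then gives $\|x_n-y_m\|\le c+2h$ on $[a,b]$.

Therefore every $y_n$ with $a\le n<b$, and hence $u$, lies within $c+3h$ of $y_m$. It follows that
$$\rho\le2c+4h\le2c+4\sqrt{2A\rho c}\le2c+\frac\rho2+16Ac.$$
As $A\ge2$, we conclude that $\rho\le34Ac$.

(ii) By (3.3), $e_n\le2Tc/(1-\sigma)$ for $a\le n<b$. So all these $y_n$, and hence $u$, lie within $3Tc/(1-\sigma)$ of $x_a$. ∎

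The following geometric lemma is the core of the argument. A block that makes steady progress towards known anchors has controlled length. A block that makes almost no progress has an anchor in an essentially new direction, and this can happen fewer than $3d$ times along nested blocks.

**Lemma 3.5.** *Every $\Lambda$-anchored sequence $x_0,\dots,x_N$ in $\mathbb R^d$ satisfies*
$$\sum_{n<N}\|x_{n+1}-x_n\|\le(12\Lambda)^{18d^2}D([0,N]).$$

*Proof.* Put $\delta=1/(100\Lambda)$ and $\epsilon=\delta/\Lambda$. We call a pair $(x_n,x_{n+1})$ an *edge*, and write $\ell(I)$ for the total length of the edges within an interval $I$.

We build a tree. A *node of depth $k$* is an interval $H$ together with points $u_1,\dots,u_k$ such that each $\|x_n-u_i\|$ is nonincreasing on $H$. The root is $[0,N]$, with $k=0$. For $[a,b]\subset H$ define the progress
$$\Pi([a,b])=\sum_{i=1}^k\big(\|x_a-u_i\|-\|x_b-u_i\|\big).$$
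It is nonnegative and additive over adjacent intervals, and $\Pi(H)\le kD(H)$.

*Step 1: quiet intervals.* Call $[a,b]\subset H$ *quiet* if $\Pi([n,b])\le\epsilon\|x_n-x_b\|$ for all $n\in[a,b]$.

Start with $b=\max H$. Let $g<b$ be the largest index in $H$ with $\Pi([g,b])>\epsilon\|x_g-x_b\|$. Then $[g+1,b]$ is quiet. Record it, set aside the edge $(x_g,x_{g+1})$, and repeat with $g$ in place of $b$. When no such $g$ exists, record the quiet interval $[\min H,b]$ and stop.

By (2.2), each interval $[g,b]$ has diameter at most $2\Lambda\Pi([g,b])/\epsilon$. Therefore the sum of the diameters of the recorded intervals, and the total length of the edges set aside, are each at most
$$(1+200k\Lambda^3)D(H).\tag{3.8}$$

*Step 2: children.* Let $J=[a,b]$ be a recorded interval, and put $n_0=a$. Given $n_l$, let $r_l=\|x_{n_l}-x_b\|$. If $r_l=0$, stop; all remaining edges of $J$ have length zero by (2.2). Otherwise, let $n_{l+1}\le b$ be the first index after $n_l$ with
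$$\|x_{n_{l+1}}-x_{n_l}\|>\delta r_l.$$
The interval $[n_l,n_{l+1}-1]$ becomes a child of $H$. Its points are $u_1,\dots,u_k$ together with an anchor of $[n_l,b]$. Its diameter is at most $2\delta r_l$. We set aside the edge ending at $x_{n_{l+1}}$, whose length is at most $2\Lambda r_l$ by (2.2).

Suppose that $l<l'$ and $r_l,r_{l'}\in(R/2,R]$. The interval $[n_l,n_{l'}]$ contains $n_{l+1}$, so (2.2) gives $\|x_{n_l}-x_{n_{l'}}\|>\delta R/(4\Lambda)$. Both points lie in the ball of radius $R$ about $x_b$. Comparing volumes, at most $\nu=(1+800\Lambda^2)^d$ indices $l$ have $r_l\in(R/2,R]$. Summing over $R=2^{-i}D(J)$, $i\ge0$, we obtain
$$\sum_lr_l\le2\nu D(J).\tag{3.9}$$

*Step 3: every node has depth less than $3d$.* Suppose that $H_0\supset H_1\supset\dots\supset H_k$ is a branch with $k=3d$. Let $p_j$ and $q_j$ be the points $x_{n_l}$ and $x_b$ used to create $H_j$. Let $u_j$ be its new anchor, and now write $r_j=\|q_j-p_j\|>0$.

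Every iterate indexed by $H_j$ lies within $\delta r_j$ of $p_j$ and within $\Lambda r_j$ of $u_j$. The indices of $p_{j+1}$ and $q_{j+1}$ belong to $H_j$, so $r_{j+1}\le2\delta r_j$. Quietness says that the nonnegative numbers $\pi_{ij}=\|p_j-u_i\|-\|q_j-u_i\|$, $i<j$, satisfy
$$\sum_{i<j}\pi_{ij}\le\epsilon r_j.$$

Put $z=p_k$ and
$$m_j=\frac{p_j+q_j}2,\qquad\tau_j=\frac{q_j-p_j}{r_j},\qquad\zeta_j=\frac{u_j-z}{r_j}.$$
Then $\|\zeta_j\|\le\Lambda$, $\|z-p_j\|\le\delta r_j$ and $\|m_j-z\|\le r_j$. For $i\le j$,
$$\langle\tau_j,u_i-m_j\rangle=\frac{\|p_j-u_i\|^2-\|q_j-u_i\|^2}{2r_j}\ge0.\tag{3.10}$$
The case $i=j$ gives
$$\langle\tau_j,\zeta_j\rangle\ge\frac{\langle\tau_j,m_j-z\rangle}{r_j}\ge\frac12-\delta\ge\frac14.$$
For $i<j$, the quantity in (3.10) is at most $\Lambda r_i\pi_{ij}/r_j$. Hence
$$\sum_{i<j}|\langle\tau_j,\zeta_i\rangle|\le\sum_{i<j}\Big(\frac{\Lambda\pi_{ij}}{r_j}+\frac{r_j}{r_i}\Big)\le\Lambda\epsilon+\frac{2\delta}{1-2\delta}\le\frac1{25\Lambda}.$$
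Lemma 2.3 now yields $(19\Lambda^2)^3\le1+1875\Lambda^4$, which is false for $\Lambda\ge1$.

*Step 4: summation.* Fix a node $H$. Add up the lengths of all edges set aside in Steps 1 and 2 and the diameters of all children. By (3.8), (3.9) and $k<3d$, the total is at most
$$601d\Lambda^3\big(1+2\nu(2\Lambda+2\delta)\big)D(H)\le3606\,d\Lambda^4\nu D(H)\le\Gamma D(H),$$
where $\Gamma=(12\Lambda)^{6d}$. Every edge of $H$ of positive length is either set aside or contained in a child. Nodes of depth $3d-1$ have no children. Downward induction therefore gives $\ell(H)\le\Gamma^{3d-k}D(H)$ at depth $k$. The case $k=0$ is the assertion. ∎

We are ready for the main result on path length.

**Theorem 3.6.** *Let $\mathcal F$ be continuous and pseudo-monotone on $\mathcal C\subset\mathbb R^d$, let $\mathcal S\ne\emptyset$, and let $\{x_n\}$ be admissible.*

(i) *If $\mathcal F$ is angle-bounded on $\mathcal C$ with constant $\kappa$, then*
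$$\sum_{n\ge0}\|x_{n+1}-x_n\|\le2\Big[408\Big(\kappa+\frac1{1-\sigma^2}\Big)\Big]^{18d^2}\operatorname{dist}(x_0,\mathcal S).$$

(ii) *If $\sum\|x_{n+1}-x_n\|=\infty$, then for every $T\geq1$ and every $n_0$ there are indices $n_0\le a<n<b$ with $\|x_n-x_a\|>T\|x_b-x_a\|$.*

*Proof.* By (3.2), $\|x_n-p\|$ is nonincreasing for each $p\in\mathcal S$. So the sequence has diameter at most $2\operatorname{dist}(x_0,\mathcal S)$. Part (i) follows from Lemmas 3.4(i) and 3.5. If (ii) failed for some $T$ and $n_0$, Lemmas 3.4(ii) and 3.5 would give finite length for the tail starting at $n_0$. ∎

**Corollary 3.7.** *Assume A1 and A2, and let $\mathcal F$ be angle-bounded on $\mathcal C$. If a run of Algorithm 1 or 2 converges to $x^*$ with $\mathcal F(x^*)\ne0$, then it backtracks only finitely often. Its step sizes have finite total variation and a positive limit.*

*Proof.* Combine Theorem 3.6(i), (3.3) and Theorem 3.3. ∎

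## 4. LOWER BOUNDS AND EXAMPLES

Multiplying $\mathcal F$ by a positive constant and dividing $\alpha_0$ and $\alpha_{\max}$ by it changes neither the iterates nor the numbers $j_n$. We may therefore normalize one of these two parameters. In all the problems below $\mathcal T_n=\mathcal C$, so the two algorithms coincide.

By (3.5), the number $\alpha=\lambda_n+te_n$ passes the test if and only if
$$\|t\mathcal F(y_n)+W_n\|\le\sigma,\qquad W_n=\frac{\lambda_n}{e_n}\big(\mathcal F(y_n)-\mathcal F(x_n)\big).\tag{4.1}$$

**Theorem 4.1.** *Let the parameters $\sigma,\theta,\alpha_0,\alpha_{\max}$ be given, and let $\xi_N\to0$. There exist a half-space $\mathcal C\subset\mathbb R^4$, a monotone Lipschitz operator $\mathcal F$ and a point $x_0\in\mathcal C$ with the following properties.*

(i) *Problem (1.1) has a unique solution $x^*$, and $\mathcal F(x^*)\ne0$.*

(ii) *Neither algorithm stops, $B_N\to\infty$, and $B_N\ge\xi_N\sqrt N$ for infinitely many $N$.*

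(iii) *The iterates have infinite length, and the step sizes do not converge.*

*Proof.* We normalize $\alpha_{\max}=2$. After enlarging $\xi_N$, we may assume that $\xi_N\sqrt N\to\infty$. The operator combines a slow rotation, which makes the step size grow, with a stiff coordinate, which forces it down again.

*Step 1: the rotation.* Identify $\mathbb R^2$ with $\mathbb C$. For $r=|w|$ put
$$\phi(r)=\min\{2(r-1)_+,6\},\qquad\chi(r)=\min\{(r-2)_+/2,\,1\},\qquad E(w)=\Big(\frac{\phi(r)}r+i\chi(r)\Big)w,$$
with $E(0)=0$. The map $E$ is continuous and vanishes for $r\le1$. Away from three circles, its derivative in the polar frame is
$$\begin{pmatrix}\phi'&-\chi\\\chi+r\chi'&\phi/r\end{pmatrix}.$$
This matrix has norm at most $5$. Its symmetric part is positive semidefinite: either $\chi'=0$, or $2<r<4$, where $\phi'=2$, $\phi/r\ge1$ and $r\chi'/2\le1$. So $E$ is monotone and $5$-Lipschitz.

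Let $a_0=1$. Choose $\omega_k>0$ recursively, and put
$$a_k=\omega_ka_{k-1},\qquad N_k=\lfloor1/(400\omega_k^2)\rfloor.$$
We take $\omega_k$ so small that $\omega_1\le\sigma/400$, $\omega_k\le\omega_{k-1}/2$ for $k\geq2$, and $\xi_{N_k}\le a_{k-1}/k$. Define
$$G(w)=\sum_{k\ge1}\omega_ka_kE(w/a_k).$$
Then $G$ is monotone and $(\sigma/40)$-Lipschitz, and $G(0)=0$. For $w\neq0$ we can write $G(w)=\mu(|w|)w$, where
$$\operatorname{Im}\mu(r)\ge\omega_k\qquad(r\ge4a_k),\tag{4.2}$$
$$0\le\operatorname{Re}\mu(r)\le30\omega_k^2,\quad|\mu(r)|\le3\omega_k\qquad(0.4a_{k-1}\le r\le a_{k-1}).\tag{4.3}$$
Indeed, in (4.3) the terms with index below $k$ vanish. The others contribute at most $12\omega_ka_k/r$ to the real part and $2\omega_k$ to the imaginary part.

*Step 2: the problem.* On $\mathbb C\times\mathbb R\times\mathbb R$ let
$$\mathcal C=\{(w,z,s):s\ge0\},\qquad\mathcal F(w,z,s)=(G(w),\,z-s,\,1+z).$$
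This operator is monotone and Lipschitz. By (4.2), the only solution is $x^*=0$, and $\mathcal F(0)=(0,0,1)$. This proves (i).

Take $x_0=(\eta,\eta,0)$, where $\eta>0$ is sufficiently small in terms of $\sigma$. The constants in $O(\eta)$ below are absolute. By (3.2), $\|x_n\|\le2\eta$.

Suppose that $x_n=(w_n,z_n,0)$ with $z_n>0$. Put $v_n=w_n-\lambda_nG(w_n)$ and $g_n=|G(w_n)|$. Then
$$y_n=(v_n,(1-\lambda_n)z_n,0),\qquad x_{n+1}=(w_n-\alpha_{n+1}G(v_n),\,m_nz_n,\,0),$$
where $m_n=1-\alpha_{n+1}(1-\lambda_n)$. Also $0<e_n=\lambda_n(g_n^2+z_n^2)^{1/2}\le2\eta\lambda_n$. In (4.1) we have
$$\mathcal F(y_n)=(0,0,1)+O(\eta),\qquad W_n=(W',-p,-p),$$
with $|W'|\le\sigma/20$ and $p=\lambda_n^2z_n/e_n\in[0,2]$.

Every solution of (4.1) thus has $|t|\le5$, so $\alpha_{n+1}=\lambda_n+O(\eta)$. Consequently,
$$m_n=1-\lambda_n+\lambda_n^2+O(\eta)\ge\tfrac12,\qquad m_n\ge2\ \text{ if }\alpha_{n+1}=2.\tag{4.4}$$
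In particular $z_{n+1}>0$. By induction, the iterates keep this form and the run does not stop.

*Step 3: growth of the step size.* We claim that (4.1) has a solution $t\ge\sigma/8$. If $p\le\sigma/4$, then $t=\sigma/4$ is a solution, since the norm is at most $\sigma/20+\sigma/4+O(\eta)$. Suppose that $p>\sigma/4$. As $\lambda_n$ was accepted, (4.1) is solvable. It is then solved by the minimizer of its left side,
$$t=-\frac{\langle W_n,\mathcal F(y_n)\rangle}{\|\mathcal F(y_n)\|^2}=p+O(\eta)\ge\frac\sigma8.$$
This proves the claim. The solutions of (4.1) form an interval, so Remark 3.1 gives
$$\alpha_{n+1}\ge\min\{\lambda_n+\sigma e_n/8,\ 2\}.$$

Let $Q_N$ count the indices $n<N$ with $\alpha_{n+1}<2$. By (4.4), $2\eta\ge z_N\ge2^{N-2Q_N}\eta$, so $Q_N\ge(N-1)/2$. Each of these indices contributes at least $\log(1+\sigma g_n/8)\ge\sigma g_n/16$ to the sum in (3.1). The other indices contribute nonnegative terms. Hence
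$$B_N\log\frac1\theta\ge\frac{\sigma(N-1)}{32}\min_{n<N}g_n-\log\frac2{\alpha_0}.\tag{4.5}$$

*Step 4: slow decay of the rotation.* Fix $k$ so large that $a:=a_{k-1}\le\eta$. We show by induction that
$$|w_n|\ge\tfrac23a(1-100\omega_k^2)^n\ge\tfrac12a\qquad(n\le N_k).\tag{4.6}$$
The second inequality is Bernoulli's inequality, and the first holds for $n=0$.

Since $|G(w)|\le|w|/40$, we always have $|v_n-w_n|\le|w_n|/20$ and $|w_{n+1}|\ge\frac89|w_n|$. If $|w_n|\ge3a/4$, it follows that $|w_{n+1}|\ge2a/3$. Otherwise $|w_n|$ and $|v_n|$ both lie in $[0.4a,a]$. By (4.3),
$$\operatorname{Re}\frac{w_{n+1}}{w_n}=\operatorname{Re}\big[1-\alpha_{n+1}\mu(|v_n|)+\alpha_{n+1}\lambda_n\mu(|v_n|)\mu(|w_n|)\big]\ge1-96\omega_k^2.$$
This proves (4.6).

By (4.2) and (4.6), $g_n\ge\omega_ka_{k-1}/2$ for $n\le N_k$. Moreover $\omega_k\sqrt{N_k}\ge1/21$. So (4.5) gives positive constants $c_1,c_2$, independent of $k$, such that
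$$B_{N_k}\ge c_1a_{k-1}\sqrt{N_k}-c_2\ge c_1k\,\xi_{N_k}\sqrt{N_k}-c_2.$$
This proves (ii). Part (iii) follows from Theorem 3.3(ii), (iii) and (3.3). ∎

Thus angle-boundedness cannot be replaced by monotonicity in Theorem 3.6(i) or Corollary 3.7. The next example shows that the hypothesis $\mathcal F(x^*)\ne0$ is also needed.

**Example 4.1 (Linearly many backtracks).** Let $\mathcal C=\mathbb R$, $\mathcal F(x)=x$, $x_0\ne0$ and $\alpha_{\max}=2$. The test reads $|\alpha(1-\lambda)-\lambda|\le\sigma\lambda$. It forces $\lambda_n<1$, and
$$\alpha_{n+1}=\min\Big\{\frac{(1+\sigma)\lambda_n}{1-\lambda_n},\ (1+\theta^{-j_n})\alpha_n,\ 2\Big\}\ge(1+\sigma)\lambda_n.$$
Since $\alpha_{n+1}(1-\lambda_n)\le\min\{(1+\sigma)\lambda_n,\,2(1-\lambda_n)\}<1$, no iterate is zero and the run does not stop. By (3.1),
$$B_N\log\frac1\theta\ge N\log(1+\sigma)-\log\frac2{\alpha_0}.$$

Finally, the eventual increase announced in [15] can fail even when the step sizes converge.

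**Example 4.2 (Strictly decreasing step sizes).** Let $\mathcal C=\{(z,s):s\ge0\}$ and $\mathcal F=\nabla f$, where $f(z,s)=\frac12(z-s)^2+s$. The solution is $x^*=0$, and $\mathcal F(0)=(0,1)$. Normalize $\alpha_0=4\sigma/5$, and take $x_0=(z_0,0)$ with $z_0>0$ sufficiently small.

Suppose that $x_n=(z_n,0)$, with $0<z_n\le z_0$ and $\alpha_n\in[3\sigma/4,4\sigma/5]$. For the first trial $\lambda=\alpha_n$, we have $e_n=\lambda z_n$, and (4.1) becomes
$$\|t\mathcal F(y_n)+\lambda(-1,1)\|\le\sigma,\qquad\mathcal F(y_n)=(0,1)+O(z_0).$$
This holds for $t=-\lambda$. It fails for $t=0$, because $\sqrt2\lambda>\sigma$. Hence $j_n=0$ and
$$\alpha_n-z_n\le\alpha_{n+1}<\alpha_n,\qquad0<z_{n+1}=\big(1-\alpha_{n+1}(1-\alpha_n)\big)z_n\le(1-\sigma/10)z_n.$$
The total decrease of the step size is therefore at most $10z_0/\sigma$, which is below $\sigma/20$ for small $z_0$. This closes the induction. The method never backtracks, yet its step size decreases at every iteration.

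## 5. CONCLUSION

For solvable, locally Lipschitz, pseudo-monotone problems in $\mathbb R^d$, the line search of [15] backtracks $O(N)$ times in $N$ iterations, and this order is attained. If the operator does not vanish at the limit, the number is $o(\sqrt N)$, and no smaller order holds for all monotone Lipschitz problems. If the operator is also angle-bounded, the number is finite and the step sizes converge.

The last statement rests on a length bound that holds for all step sizes passing the test and requires no potential. That bound is finite-dimensional, and we do not claim that its dependence on $d$ is optimal. For self-contracted sequences, the smaller constant $2^{O(d\log d)}$ is known [8].
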